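\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\fd}[1]{\frac{\delta #1}{\delta\mu}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Pontryagin's Maximum Principle for Nonlocal Balance Equations with General Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Pontryagin's maximum principle for nonlocal balance laws whose source may be singular with respect to the state measure, as in models of immigration, mutation and coagulation. Terminal and state constraints are allowed. The dynamics are Lipschitz in the Kantorovich--Rubinstein norm, with bounded velocities and removal rates and at most linear mass production. Differentiability is required only along the optimal process. The result contains the principle of Pogodaev and Staritsyn for semi-linear sources. For polynomial dynamics with Lipschitz kernels and an optimal trajectory of absolutely continuous measures, the kernels, the cost and the inequality constraints need not be differentiable.
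\end{abstract}

\section{Introduction}

We study necessary optimality conditions for a transport equation whose source can create mass at any place. The state space $\X$ consists of all finite nonnegative Borel measures on $\R^n$, and $\mathcal M$ stands for the finite signed ones. The data are
\begin{gather*}
I\doteq[0,T],\qquad \vartheta\in\X,\qquad \ell_0,\dots,\ell_M\colon\X\to\R,\qquad \ell_*\colon \X\to\R^l,\\
F\colon I\times U\times\X\times\R^n\to\R^n,\qquad S\colon I\times U\times \X\to\mathcal M .
\end{gather*}
The problem reads
\[
(P)\qquad \ell_0(\mu_T)\to\inf,\qquad \ell_i(\mu_t)\le0\quad(t\in I_i,\ 1\le i\le M),\qquad \ell_*(\mu_T)=0,
\]
where $\mu$ is driven by a control $u\colon I\to U$ through the balance law
\begin{equation}\label{eq:state}
\partial_t\mu_t+\nabla_x\cdot\big[F_t(u_t,\mu_t)\,\mu_t\big]=S_t(u_t,\mu_t),\qquad\mu_0=\vartheta .
\end{equation}
Some comments on this setting are in order.
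\begin{itemize}
\item $U$ is a Borel subset of a Polish space. It may consist of functions of $x$, so that distributed controls are included.
\item Each $I_i$ is either $\{T\}$ (a terminal constraint) or $I$ (a state constraint). We put $I_0\doteq\{T\}$. The constraints may be absent.
\item The measures need not have compact supports.
\item The \emph{source} $S_t(u,\mu)$ need not be absolutely continuous with respect to $\mu$, nor concentrated on the support of $\mu$.
\end{itemize}

\subsection{Motivation}

For the conservative equation, $S\equiv0$, Pontryagin's maximum principle (PMP) is well developed \cite{BR,Bonnet,BF}. Recently, Urrea and Treum\'un \cite{UT} extended it to Lipschitz costs and state constraints, for continuously differentiable dynamics.

For nonlocal balance laws, the PMP is due to Pogodaev and Staritsyn \cite{PS}; the state-linear case is treated in \cite{GPS}. The problem in \cite{PS} is unconstrained, the data have locally Lipschitz derivatives, and the source is \emph{semi-linear}:
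\begin{equation}\label{eq:semi}
S_t(u,\mu)=G_t(u,\mu,\cdot)\,\mu .
\end{equation}
The proof treats the weight of a particle as an extra coordinate, which turns \eqref{eq:state} into a continuity equation on $\R^{n+1}$. It depends on \eqref{eq:semi}: particles move and change their weights, but no new particle appears.

Many models violate \eqref{eq:semi}. Offspring differ from their parents, clusters merge or break, and material is supplied from outside. Equations with such sources are known to be well posed \cite{CCGU,PS22}, and their differentiability with respect to a parameter has been studied \cite{Skr}. Maximum principles are available for particular models written for densities, such as age-structured systems \cite{Brokate,FTV} and the coagulation--fragmentation equation \cite{Sartor}. We know of none for the general equation \eqref{eq:state}.

\subsection{Example: Growth and Coagulation}

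Let $\mu_t$ be the size distribution of a population of clusters. The clusters grow at the speed $u^1a(x)$, are injected with the size $x_*$ at the rate $u^2$, and merge in pairs:
\begin{equation}\label{eq:coag}
\partial_t\mu_t+u^1_t\,\partial_x(a\mu_t)=u^2_t\,\delta_{x_*}+\frac12\iint b(x,y)\,(\delta_{x+y}-\delta_x-\delta_y)\d\mu_t(x)\d\mu_t(y).
\end{equation}
Here $U=[1,2]\times[0,1]$, the functions $a$ and $b$ are bounded and Lipschitz, $\inf a>0$, and $b\ge0$ is symmetric. Neither term on the right has the form \eqref{eq:semi}. A natural cost is the Kantorovich--Rubinstein distance from $\mu_T$ to a target, which is not differentiable. We return to this problem in Example~\ref{ex:coag}.

\subsection{Goals. Main Ideas. Contribution}

Our goal is to remove the restriction \eqref{eq:semi}. We work under the Lipschitz and growth conditions of Assumption~\ref{a1} and prove two versions of the PMP.

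Theorem~\ref{th:1} allows a source of any structure, provided that the data are differentiable along the optimal process (Assumptions~\ref{a2} and~\ref{a3}). Except for the state constraints, spatial derivatives have to exist only almost everywhere with respect to the optimal measures, and need not be continuous. Both forms of the PMP of \cite{PS} follow (Corollary~\ref{cor}).

Theorem~\ref{th:2} concerns dynamics that are polynomial in $\mu$ with Lipschitz kernels, such as \eqref{eq:coag}. If the optimal measures are absolutely continuous, it requires no differentiability of the kernels, the cost or the inequality constraints. Equality constraints must still be differentiable. Example~\ref{ex:sharp} shows that absolute continuity cannot be omitted from this statement.

The costate is a single Lipschitz function $p_t$ on $\R^n$, paired with $\mu_t$ by integration. The main difficulty is that $\nabla p_t$ has to be integrated against perturbed measures, which may charge the set where it does not exist. For a perturbation of size $\epsilon$, we mollify $p$ at the scale $\beta\epsilon$, and let first $\epsilon$ and then $\beta$ tend to zero. This avoids differentiating the trajectory in the Kantorovich--Rubinstein norm, which is in general impossible \cite{GHLS}.

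Function-valued costates are familiar from \cite{Brokate,FTV,GPS,Sartor}, and a duality approach to the conservative nonlocal equation is developed in \cite{PSdual}. Our treatment of the constraints, by relaxation and Brouwer's theorem, follows Warga \cite{Warga} and Halkin \cite{Halkin}.

\subsection{Notations and Conventions}

We write $\langle\mu,\phi\rangle\doteq\int\phi\d\mu$. The space $\BL$ of bounded Lipschitz functions carries the norm $\|\phi\|_\Lip\doteq\max\{\|\phi\|_\infty,\Lip(\phi)\}$, and $\mathcal C^1_b\doteq\BL\cap\mathcal C^1$. We set $\nabla\phi=0$ where $\phi$ is not differentiable. By $\phi^r\doteq\phi*\rho_r$ we denote the convolution in $x$ with a standard mollifier supported in the ball of radius $r$.

The space $\mathcal M$ is equipped with the norm $\|\mu\|_K\doteq\sup\{\langle\mu,\phi\rangle:\|\phi\|_\Lip\le1\}$. On $\X$, this norm defines a complete metric for the narrow convergence. The dual of $\mathcal M$ is $\BL$. On closed balls of $\BL$, the weak* topology is compact and metrizable, and it agrees with both pointwise and locally uniform convergence.

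The symbols $|\mu|$, $\|\mu\|_{TV}$, $X_\sharp\mu$ and $\mathfrak L^n$ denote the variation measure, its total mass, the pushforward and the Lebesgue measure.

We often use the following consequence of dominated convergence. If almost all members of a measurable family in $\BL$ with integrable norms are differentiable at a point, then so is the integral of the family.

\section{Duality for the Balance Equation}

\subsection{Calculus on the Space of Measures}

For $\mu\in\X$, let $\D(\mu)$ be the set of functions in $\BL$ that are differentiable at $\mu$-a.e.\ point. It is a norm-closed subspace of $\BL$ containing $\mathcal C^1_b$. By Rademacher's theorem, $\D(\mu)=\BL$ if $\mu\ll\mathfrak L^n$.

\begin{definition}\label{def:diff}
A function $Q\colon\X\times\R^n\to\R$ is \emph{differentiable at} $(\mu,y)$ if there are $w\in\R^n$ and $\phi\in\D(\mu)$ such that
\[
Q(\nu,x)-Q(\mu,y)=w\cdot(x-y)+\langle\nu-\mu,\phi\rangle+o\big(|x-y|+\|\nu-\mu\|_K\big).
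\]
We call $\fd Q(\mu,y,\cdot)\doteq\phi$ the \emph{flat derivative}. The definition applies to functions of $\mu$ alone and, componentwise, to vector functions.
\end{definition}

Note that $\phi(x)=\lim_{h\to0+}h^{-1}[Q(\mu+h\delta_x,y)-Q(\mu,y)]$. Hence the flat derivative is unique and inherits measurability in parameters. Moreover, $\|\phi\|_\Lip$ does not exceed the local Lipschitz constant of $Q(\cdot,y)$.

Piccoli and Rossi \cite{PR} proved that, for $\mu,\nu\in\X$,
\[
\|\nu-\mu\|_K=\inf_\pi\Big\{\|\mu-\pi^1\|_{TV}+\|\nu-\pi^2\|_{TV}+\int|x-y|\d\pi(y,x)\Big\},
\]
where $\pi$ runs over the nonnegative measures with marginals $\pi^1\le\mu$ and $\pi^2\le\nu$. Let $\epsilon>0$, $\|\nu-\mu\|_K\le\epsilon$ and $A\ge1$. Take a plan of cost at most $2\epsilon$ and discard its part where $|x-y|>A\epsilon$, whose mass is at most $2/A$. The remaining plan satisfies
\begin{equation}\label{eq:plan}
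|x-y|\le A\epsilon\ \ \pi\text{-a.e.},\qquad\|\pi^2-\pi^1\|_K\le2\epsilon,\qquad\|\mu-\pi^1\|_{TV}+\|\nu-\pi^2\|_{TV}\le2\epsilon+\frac4A .
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\mu,\nu_k\in\X$ and $\|\nu_k-\mu\|_K=O(\epsilon_k)$, where $\epsilon_k\to0+$. Let $h_k$ be continuous and $\tilde h_k$ be $\mu$-measurable functions, all bounded by one constant. Suppose that, for $\mu$-a.e.\ $y$ and every $A\ge 1$,
\[
\sup_{|x-y|\le A\epsilon_k}|h_k(x)-\tilde h_k(y)|\to0 .
\]
Then $\langle\nu_k,h_k\rangle-\langle\mu,\tilde h_k\rangle\to0$.
\end{lemma}

\begin{proof}
We may assume that $\|\nu_k-\mu\|_K\le\epsilon_k$. By \eqref{eq:plan},
\[
\big|\langle\nu_k,h_k\rangle-\langle\mu,\tilde h_k\rangle\big|\le\int\sup_{|x-y|\le A\epsilon_k}|h_k(x)-\tilde h_k(y)|\d\mu(y)+C\Big(\epsilon_k+\frac1A\Big).
\]
Let $k\to\infty$ and then $A\to\infty$.
\end{proof}

\subsection{Assumptions}

The first assumption makes \eqref{eq:state} well posed.

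\begin{assumption}\label{a1}
The maps $(t,u)\mapsto F_t(u,\mu,x)$ and $(t,u)\mapsto\langle S_t(u,\mu),\phi\rangle$, $\phi\in\BL$, are Borel. There are a Borel function $c\colon I\times U\to[1,\infty)$ and constants $L_R\ge1$, $R>0$, such that, for all $(t,u)$ and all $\mu,\nu\in\X$ of mass at most $R$:
\begin{itemize}
\item $\|F_t(u,\mu)\|_\Lip\le L_R\,c(t,u)$;
\item $\|F_t(u,\mu)-F_t(u,\nu)\|_\infty+\|S_t(u,\mu)-S_t(u,\nu)\|_K\le L_R\,c(t,u)\|\mu-\nu\|_K$;
\item $S_t(u,\mu)\ge-L_R\,c(t,u)\,\mu$;
\item $S_t(u,\mu)(\R^n)\le c(t,u)\big(1+\mu(\R^n)\big)$.
\end{itemize}
\end{assumption}

A \emph{control} is a Borel map $u\colon I\to U$ with $\int_Ic(t,u_t)\d t<\infty$. We introduce the Hamiltonian
\[
H_t(u,\mu,\phi)\doteq\langle\mu,\nabla\phi\cdot F_t(u,\mu)\rangle+\langle S_t(u,\mu),\phi\rangle .
\]
A \emph{solution} of \eqref{eq:state} is a curve $\mu\in\mathcal C(I;\X)$ such that $\langle\mu_t-\vartheta,\phi\rangle=\int_0^tH_s(u_s,\mu_s,\phi)\d s$ for all $t\in I$ and $\phi\in\mathcal C^1_b$.

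The other assumptions concern one reference process $(\bar u,\bar\mu)$. We abbreviate
\[
\bar f_t\doteq F_t(\bar u_t,\bar\mu_t),\qquad\bar\sigma_t\doteq S_t(\bar u_t,\bar\mu_t),\qquad m_t\doteq\bar\mu_t+|\bar\sigma_t| .
\]

\begin{assumption}\label{a2}
For a.a.\ $t\in I$:
\begin{itemize}
\item the map $(\mu,x)\mapsto F_t(\bar u_t,\mu,x)$ is differentiable at $(\bar\mu_t,y)$ for $\bar\mu_t$-a.e.\ $y$; its flat derivative is denoted by $F'_t(y,\cdot)$;
\item for each $\phi\in\D(m_t)$, the function $\mu\mapsto\langle S_t(\bar u_t,\mu),\phi\rangle$ is differentiable at $\bar\mu_t$; its flat derivative is denoted by $S'_t\phi$.
\end{itemize}
\end{assumption}

A variant with $\mathcal C^1$ test functions is given in Remark~\ref{rem:smooth}.

\begin{assumption}\label{a3}
The functions $\ell_0,\dots,\ell_M,\ell_*$ are continuous, and:
\begin{itemize}
\item $\ell_*$ and all $\ell_i$ with $I_i=\{T\}$ are differentiable at $\bar\mu_T$;
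\item each $\ell_i$ with $I_i=I$ is differentiable at every $\bar\mu_t$, with a remainder uniform in $t$. The functions $\fd{\ell_i}(\bar\mu_t,\cdot)$ belong to $\mathcal C^1_b$, have uniformly continuous gradients, and depend continuously on $t$ in the norm of $\BL$.
\end{itemize}
\end{assumption}

\subsection{State Equation}

From now on, Assumption~\ref{a1} is in force. We will need mixtures of finitely many controls $u^0,\dots,u^N$. Let $\Sigma\doteq\{\theta\in\R^N:\theta_j\ge0,\ \sum_j\theta_j\le1\}$. For $\alpha\in L^\infty(I;\Sigma)$, put $\alpha_0\doteq1-\sum_{j\ge1}\alpha_j$ and consider the equation
\begin{equation}\label{eq:mixed}
\begin{gathered}
\partial_t\mu_t+\nabla_x\cdot(f_t\mu_t)=\sigma_t,\qquad\mu_0=\vartheta,\\
f_t\doteq\sum_{j=0}^N\alpha_j(t)F_t(u^j_t,\mu_t),\qquad\sigma_t\doteq\sum_{j=0}^N\alpha_j(t)S_t(u^j_t,\mu_t).
\end{gathered}
\end{equation}
If $\alpha$ takes its values in the vertices of $\Sigma$, this is \eqref{eq:state} for an ordinary control.

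Put $c_t\doteq\sum_jc(t,u^j_t)$, let $R_t$ solve $\dot R=c_t(1+R)$ with $R_0=\vartheta(\R^n)$, and set $\kappa_t\doteq3L_{R_T+1}c_t$. The letter $C$ denotes constants that do not depend on $\alpha$. As long as $\mu_t(\R^n)\le R_t$, Assumption~\ref{a1} gives
\begin{equation}\label{eq:bounds}
\|f_t\|_\Lip+\|\sigma_t\|_{TV}\le Cc_t,\qquad\sigma_t+\kappa_t\mu_t\ge\mu_t+|\sigma_t| .
\end{equation}
In particular, the flow $X_{s,t}$ of $f$ from time $s$ to time $t$ is bi-Lipschitz with constant $C$, and it displaces points by at most $C$.

\begin{lemma}\label{lem:state}
Equation \eqref{eq:mixed} has a unique solution $\mu=\mu[\alpha]$. It satisfies $\mu_t(\R^n)\le R_t$ and
\begin{equation}\label{eq:duhamel}
\mu_t=e^{-\int_0^t\kappa}(X_{0,t})_\sharp\vartheta+\int_0^te^{-\int_s^t\kappa}(X_{s,t})_\sharp(\sigma_s+\kappa_s\mu_s)\d s .
\end{equation}
Moreover, $\sup_t\|\mu_t[\alpha]-\mu_t[0]\|_K\le C\|\alpha\|_\infty$. If $\alpha^k\to\alpha$ weakly* in $L^\infty$, then $\mu[\alpha^k]\to\mu[\alpha]$ uniformly on $I$.
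\end{lemma}

\begin{proof}
For a curve $\mu\in\mathcal C(I;\X)$ with $\mu_t(\R^n)\le R_t$, define $f$ and $\sigma$ by \eqref{eq:mixed}, and let $\Gamma^\alpha(\mu)$ be the right-hand side of \eqref{eq:duhamel}. By \eqref{eq:bounds}, this is a continuous curve in $\X$. It solves the linear equation
\[
\partial_t\nu_t+\nabla_x\cdot(f_t\nu_t)+\kappa_t\nu_t=\sigma_t+\kappa_t\mu_t,\qquad\nu_0=\vartheta .
\]
It is the only solution, since the continuity equation with the field $f$ has at most one signed solution of bounded total variation \cite[Proposition~8.1.7]{AGS}. Its mass $y$ obeys $\dot y+\kappa y\le\dot R+\kappa R$, so $y\le R$.

By Gronwall's lemma, every solution of \eqref{eq:mixed} obeys the same mass bound. Thus the solutions are exactly the fixed points of $\Gamma^\alpha$. The inequality
\[
\|X_\sharp\nu-\tilde X_\sharp\tilde\nu\|_K\le\max\{1,\Lip(X)\}\|\nu-\tilde\nu\|_K+\|\tilde\nu\|_{TV}\|X-\tilde X\|_\infty
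\]
and the usual stability estimate for flows yield
\[
\|\Gamma^\alpha(\mu)_t-\Gamma^{\tilde\alpha}(\tilde\mu)_t\|_K\le C\int_0^tc_s\big(\|\mu_s-\tilde\mu_s\|_K+|\alpha(s)-\tilde\alpha(s)|\big)\d s .
\]
Hence all $\Gamma^\alpha$ are $\frac12$-contractions for the supremum distance with the weight $\exp(-2C\int_0^tc_s\d s)$. This proves everything except the last assertion.

For the last assertion, it suffices to show that $\Gamma^{\alpha^k}(\mu)\to\mu$ uniformly, where $\mu=\mu[\alpha]$. Let $X^k$ be the flow entering $\Gamma^{\alpha^k}(\mu)$. For fixed $(s,x)$, the integrals
\[
\int_s^t(\alpha_j^k-\alpha_j)(\tau)\,F_\tau\big(u^j_\tau,\mu_\tau,X_{s,\tau}(x)\big)\d\tau
\]
tend to zero uniformly in $t$. By Gronwall's lemma, $X^k_{s,t}(x)\to X_{s,t}(x)$ uniformly in $t$. Now let $t_k\to t$ and $\phi\in\BL$. In the time integral defining $\langle\Gamma^{\alpha^k}(\mu)_{t_k},\phi\rangle$, each $\alpha^k_j$ is multiplied by a function that converges in $L^1(I)$, by dominated convergence. Therefore $\Gamma^{\alpha^k}(\mu)_{t_k}\to\mu_t$ narrowly, as required.
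\end{proof}

\subsection{Adjoint Equation}

The cost and the constraints enter the adjoint equation through a right-hand side $q\eta$, which we call a \emph{load}. Here $\eta$ is a finite nonnegative measure on $I$, and $q$ is a Borel function on $I\times\R^n$ with $\int\|q_s\|_\Lip\d\eta(s)<\infty$. Loads are added as $\BL$-valued measures. Given a flow $X$, we put
\[
\mathcal T(q\eta)_t\doteq\int_{[t,T]}q_s\circ X_{t,s}\d\eta(s).
\]
The next lemma is an approximate duality formula, which needs no differentiability.

\begin{lemma}\label{lem:dual}
Let $\mu=\mu[\alpha]$ and $\tilde\mu=\mu[\tilde\alpha]$, with fields $f,\tilde f$ and sources $\sigma,\tilde\sigma$. Let $p=\mathcal T(q\eta)$ be built from the flow of $f$. Then, for every $r>0$,
\begin{multline*}
\Big|\int\langle\tilde\mu_s-\mu_s,q_s\rangle\d\eta(s)-\int_I\Big[\langle\tilde\mu_t,\nabla p^r_t\cdot(\tilde f_t-f_t)\rangle+\langle\tilde\sigma_t-\sigma_t,p_t\rangle\Big]\d t\Big|\\
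\le Cr\int\|q_s\|_\Lip\d\eta(s).
\end{multline*}
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to take $\eta=\delta_s$ and $\|q_s\|_\Lip\le1$. On $[0,s]$, the function $p_t=q_s\circ X_{t,s}$ solves $\partial_tp+\nabla p\cdot f=0$ in the sense of distributions, and $\|p_t\|_\Lip\le C$. Hence
\[
\big|\partial_tp^r_t(x)+\nabla p^r_t(x)\cdot f_t(x)\big|=\Big|\int\nabla p_t(y)\cdot\big(f_t(x)-f_t(y)\big)\rho_r(x-y)\d y\Big|\le Crc_t .
\]
Testing both equations with $p^r$, we get
\[
\frac{\d}{\d t}\langle\tilde\mu_t-\mu_t,p^r_t\rangle=\langle\tilde\mu_t-\mu_t,\partial_tp^r_t+\nabla p^r_t\cdot f_t\rangle+\langle\tilde\mu_t,\nabla p^r_t\cdot(\tilde f_t-f_t)\rangle+\langle\tilde\sigma_t-\sigma_t,p^r_t\rangle .
\]
It remains to integrate over $[0,s]$ and to use \eqref{eq:bounds} together with $\|p^r_t-p_t\|_\infty\le Cr$.
\end{proof}

In the rest of this section, Assumption~\ref{a2} holds, $u^0=\bar u$, and $X$ and $\mathcal T$ refer to the field $\bar f$. For a.a.\ $t$ and $\phi\in\D(m_t)$, define
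\[
B_t\phi(x)\doteq\int\nabla\phi(y)\cdot F'_t(y,x)\d\bar\mu_t(y)+S'_t\phi(x).
\]
By Fubini's theorem, for $\bar\mu_t$-a.e.\ $x$, the function $F'_t(y,\cdot)$ is differentiable at $x$ for $\bar\mu_t$-a.e.\ $y$. Thus $B_t$ is a linear operator from $\D(m_t)$ to $\D(\bar\mu_t)$, of norm at most $Cc_t$.

The \emph{adjoint equation} is $\partial_tp+\nabla p\cdot\bar f+Bp=-q\eta$, with $p=0$ after the time $T$. We understand it in the integral form
\begin{equation}\label{eq:adj}
p_t=\int_{[t,T]}q_s\circ X_{t,s}\d\eta(s)+\int_t^T(B_sp_s)\circ X_{t,s}\d s,\qquad t\in I .
\end{equation}
Solutions are sought in the Banach space $\mathcal E$ of Borel functions $p$ on $I\times\R^n$ such that $\sup_t\|p_t\|_\Lip<\infty$ and $p_t\in\D(m_t)$ for a.a.\ $t$. A load is \emph{admissible} if $q_s\in\D(\bar\mu_s)$ for $\eta$-a.e.\ $s$.

The operator $B_t$ may lose differentiability at the points where the source creates mass. Integration in time restores it, because the created mass is present in the later states.

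\begin{lemma}\label{lem:adj}
For every admissible load, equation \eqref{eq:adj} has a unique solution $p\in\mathcal E$. We call it the \emph{costate} of the load.
\end{lemma}

\begin{proof}
We first show that $\mathcal T$ maps admissible loads into $\mathcal E$. Let $\mathcal N_s$ be the set where $q_s$ is not differentiable. These sets are the sections of a Borel subset of $I\times\R^n$. By \eqref{eq:bounds} and \eqref{eq:duhamel}, for $\eta$-a.e.\ $s$,
\[
\int_0^sm_t\big(X_{t,s}^{-1}(\mathcal N_s)\big)\d t\le C\bar\mu_s(\mathcal N_s)=0 .
\]
Integrate in $\eta$ and apply Fubini's theorem. We find that, for a.a.\ $t$ and $m_t$-a.e.\ $x$, the function $q_s$ is differentiable at $X_{t,s}(x)$ for $\eta$-a.e.\ $s\ge t$.

By Assumption~\ref{a2}, the same argument applies to $\bar f$ and the Lebesgue measure in place of $q$ and $\eta$. So we may also suppose that $D_s\doteq D_x\bar f_s(X_{t,s}(x))$ exists for a.a.\ $s\ge t$. The increment $\xi_s\doteq X_{t,s}(x+h)-X_{t,s}(x)$ satisfies $|\xi_s|\le C|h|$, and dominated convergence gives $\int_t^T|\dot\xi_s-D_s\xi_s|\d s=o(|h|)$. By Gronwall's lemma, $X_{t,s}$ is differentiable at $x$ for all $s\ge t$. Hence $\mathcal T(q\eta)_t$ is differentiable at $x$, as claimed.

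If $p\in\mathcal E$, then $(Bp)\,\mathfrak L^1$ is an admissible load. Therefore the right-hand side of \eqref{eq:adj} maps $\mathcal E$ into itself. The norm of its last term is at most $C\int_t^Tc_s\|p_s\|_\Lip\d s$. So this map is a contraction for the supremum norm with the weight $\exp(-2C\int_t^Tc_s\d s)$.
\end{proof}

\subsection{First Variation}

A \emph{variation} consists of controls $u^1,\dots,u^N$, numbers $\epsilon_k\to0$ in $(0,1]$, and points $\theta^k\to\theta$ in $\Sigma$. Let $\mu^k\doteq\mu[\epsilon_k\theta^k]$, with field $f^k$ and source $\sigma^k$, and put
\[
z^k\doteq\frac{\mu^k-\bar\mu}{\epsilon_k},\qquad v^k\doteq\frac{f^k-\bar f}{\epsilon_k},\qquad w^k\doteq\frac{\sigma^k-\bar\sigma}{\epsilon_k}.
\]
Lemma~\ref{lem:state} and Assumption~\ref{a1} give
\begin{equation}\label{eq:quot}
\|z^k_t\|_K\le C,\qquad\|v^k_t\|_\infty+\|w^k_t\|_K\le Cc_t .
\end{equation}
We write $\Delta H_t(u,\phi)\doteq H_t(u,\bar\mu_t,\phi)-H_t(\bar u_t,\bar\mu_t,\phi)$.

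\begin{proposition}\label{prop:var}
Let $p$ be the costate of an admissible load $q\eta$. Then, for every variation,
\[
\lim_{k\to\infty}\int\langle z^k_s,q_s\rangle\d\eta(s)=\sum_{j=1}^N\theta_j\int_I\Delta H_t(u^j_t,p_t)\d t .
\]
\end{proposition}

\begin{proof}
In this proof, $C$ may depend on the load. Fix $\beta>0$ and put $r_k\doteq\beta\epsilon_k$. Apply Lemma~\ref{lem:dual} to $\bar\mu$, $\mu^k$ and the load $q\eta+(Bp)\,\mathfrak L^1$, whose image under $\mathcal T$ is $p$. After division by $\epsilon_k$, we obtain
\begin{equation}\label{eq:approx}
\Big|\int\langle z^k_s,q_s\rangle\d\eta(s)-\int_I\mathcal I^k_t\d t\Big|\le C\beta,
\end{equation}
where
\[
\mathcal I^k_t\doteq\langle\mu^k_t,\nabla p^{r_k}_t\cdot v^k_t\rangle+\langle w^k_t,p_t\rangle-\langle z^k_t,B_tp_t\rangle .
\]
By \eqref{eq:quot}, $|\mathcal I^k_t|\le Cc_t$. Fix $t$ at which Assumption~\ref{a2} holds and $p_t\in\D(m_t)$.

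The differentiability of $\langle S_t(\bar u_t,\cdot),p_t\rangle$ and the continuity of $S_t(u^j_t,\cdot)$ give
\begin{equation}\label{eq:w}
\langle w^k_t,p_t\rangle=\langle z^k_t,S'_tp_t\rangle+\sum_j\theta_j\langle S_t(u^j_t,\bar\mu_t)-\bar\sigma_t,p_t\rangle+o(1).
\end{equation}

Next, let $y$ be such that $p_t$ is differentiable at $y$ and $F_t(\bar u_t)$ is differentiable at $(\bar\mu_t,y)$. This holds for $\bar\mu_t$-a.e.\ $y$. Fix $A\ge1$. Subtracting the expansions of $F_t(\bar u_t,\mu^k_t,x)$ and $F_t(\bar u_t,\bar\mu_t,x)$, we find that, uniformly for $|x-y|\le A\epsilon_k$,
\begin{equation}\label{eq:v}
v^k_t(x)=\tilde v^k_t(y)+o(1),\qquad\tilde v^k_t(y)\doteq\langle z^k_t,F'_t(y,\cdot)\rangle+\sum_j\theta_j\big[F_t(u^j_t,\bar\mu_t,y)-\bar f_t(y)\big].
\end{equation}
On the ball of radius $(A+\beta)\epsilon_k$ about $y$, the function $p_t$ differs from its affine Taylor polynomial by $o(\epsilon_k)$. Since $\|\nabla\rho_{r_k}\|_{L^1}\le C/(\beta\epsilon_k)$ and $\beta$ is fixed, it follows that $\nabla p^{r_k}_t(x)=\nabla p_t(y)+o(1)$, uniformly for the same $x$. Lemma~\ref{lem:sample} now yields
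\begin{equation}\label{eq:transp}
\langle\mu^k_t,\nabla p^{r_k}_t\cdot v^k_t\rangle=\langle\bar\mu_t,\nabla p_t\cdot\tilde v^k_t\rangle+o(1).
\end{equation}

By Fubini's theorem, the terms containing $z^k_t$ in \eqref{eq:w} and \eqref{eq:transp} add up to $\langle z^k_t,B_tp_t\rangle$. Hence $\mathcal I^k_t\to\sum_j\theta_j\Delta H_t(u^j_t,p_t)$. We let $k\to\infty$ in \eqref{eq:approx}, by dominated convergence, and then let $\beta\to0$.
\end{proof}

For a control $u$, a time $t$ and $\phi\in\D(\bar\mu_t)$, put $Z^u(t,\phi)\doteq\int_I\Delta H_s(u_s,p_s)\d s$, where $p$ is the costate of the load $\phi\,\delta_t$. By Proposition~\ref{prop:var},
\begin{equation}\label{eq:Z}
Z_k(t,\phi)\doteq\langle z^k_t,\phi\rangle\ \to\ Z(t,\phi)\doteq\sum_j\theta_jZ^{u^j}(t,\phi).
\end{equation}
We also record a bound for smooth test functions. For $\phi\in\BL$ and $r\le1$, the time derivative of $Z_k(t,\phi^r)$ equals $\langle z^k_t,\nabla\phi^r\cdot\bar f_t\rangle+\langle\mu^k_t,\nabla\phi^r\cdot v^k_t\rangle+\langle w^k_t,\phi^r\rangle$. Thus, by \eqref{eq:quot},
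\begin{equation}\label{eq:equi}
|Z_k(t,\phi^r)-Z_k(s,\phi^r)|\le\frac Cr\,\|\phi\|_\Lip\int_s^tc_\tau\d\tau,\qquad s\le t .
\end{equation}

\subsection{Pontryagin's Maximum Principle}

Both versions of the PMP come from one multiplier rule. Suppose that, for $0\le i\le M$ and $t\in I_i$, we are given a nonempty convex set $\partial_i(t)\subset\D(\bar\mu_t)$, which plays the role of the derivative of $\ell_i$ at $\bar\mu_t$.

\begin{definition}\label{def:pmp}
The process $(\bar u,\bar\mu)$ \emph{satisfies the PMP with the sets} $\partial_i(t)$ if there exist finite nonnegative measures $\eta_i$ on $I_i$, a vector $\lambda\in\R^l$, and Borel functions $q^i$ with $q^i_t\in\partial_i(t)$ for $\eta_i$-a.e.\ $t$, such that:
\begin{itemize}
\item $(\eta_0,\dots,\eta_M,\lambda)\ne0$;
\item for $i\ge1$, the measure $\eta_i$ is concentrated on $\{t:\ell_i(\bar\mu_t)=0\}$;
\item the costate $p$ of the load $-\sum_{i=0}^Mq^i\eta_i-\big(\lambda\cdot\fd{\ell_*}(\bar\mu_T,\cdot)\big)\delta_T$ satisfies
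\begin{equation}\label{eq:max}
H_t(\bar u_t,\bar\mu_t,p_t)=\max_{u\in U}H_t(u,\bar\mu_t,p_t)\quad\text{for a.a. }t\in I .
\end{equation}
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:rule}
Let $(\bar u,\bar\mu)$ be optimal for $(P)$ and satisfy Assumptions~\ref{a1} and~\ref{a2}. Let $\ell_0,\dots,\ell_M,\ell_*$ be continuous, and let $\ell_*$ be differentiable at $\bar\mu_T$. Suppose that each set $\Lambda_i\doteq\{(t,\phi):t\in I_i,\ \phi\in\partial_i(t)\}$ is bounded and compact, with the weak* topology on $\BL$, and that, for every variation:
\begin{enumerate}
\item[\rm(a)] $Z$ is continuous on $\Lambda_i$;
\item[\rm(b)] if $t_k\to t$ in $I_i$, then a subsequence of $[\ell_i(\mu^k_{t_k})-\ell_i(\bar\mu_{t_k})]/\epsilon_k$ converges to $Z(t,\phi)$ for some $\phi\in\partial_i(t)$.
\end{enumerate}
Then $(\bar u,\bar\mu)$ satisfies the PMP with the sets $\partial_i(t)$.
\end{proposition}

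\begin{proof}
We may assume that $\ell_0(\bar\mu_T)=0$. Let $\Lambda$ be the disjoint union of the sets $\Lambda_i$. Define a continuous function $\bar\ell\le0$ on $\Lambda$ by $\bar\ell(t,\phi)\doteq\ell_i(\bar\mu_t)$ on $\Lambda_i$. Put $E^u\doteq Z^u\big(T,\fd{\ell_*}(\bar\mu_T,\cdot)\big)\in\R^l$. Let $\mathcal K\subset\mathcal C(\Lambda)\times\R^l$ be the convex hull of the pairs $(Z^u,E^u)$ over all controls $u$. It contains the origin, which corresponds to $\bar u$.

Our first aim is to find a measure $\varpi\ge0$ on $\Lambda$ and $\lambda\in\R^l$, not both zero, such that
\begin{equation}\label{eq:sep}
\int(\bar\ell+Z)\d\varpi+\lambda\cdot E\ge0\quad\text{for all }(Z,E)\in\mathcal K .
\end{equation}

\emph{Step 1: separation.} If $0$ is not an interior point of the projection of $\mathcal K$ to $\R^l$, we take $\varpi=0$ and a supporting vector $\lambda$. Otherwise, the projection contains a simplex with $0$ in its interior. Lifting its vertices gives an affine map $y\mapsto(Z_y,y)\in\mathcal K$, defined near $0$ and involving finitely many controls. Consequently, the convex set
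\[
\mathcal O\doteq\{(h,E)\in\mathcal C(\Lambda)\times\R^l:\ h>\bar\ell+Z\text{ for some }(Z,E)\in\mathcal K\}
\]
has a nonempty interior. If $0\notin\mathcal O$, the Hahn--Banach theorem gives \eqref{eq:sep}. We show that $0\in\mathcal O$ contradicts optimality.

\emph{Step 2: better mixtures.} Let $(Z^*,0)\in\mathcal K$ and $\bar\ell+Z^*<0$. For a small fixed $s>0$, consider the points $(1-s)(Z^*,0)+s(Z_{y/s},y/s)$. They provide controls $u^1,\dots,u^N$, a radius $\varrho>0$ and an affine map $y\mapsto\theta(y)\in\Sigma$ such that
\[
\sum_j\theta_j(y)E^{u^j}=y,\qquad\bar\ell+\sum_j\theta_j(y)Z^{u^j}<0\quad\text{for }|y|\le\varrho .
\]
We claim that, for small $\epsilon$ and all $|y|\le\varrho$, the curve $\mu=\mu[\epsilon\theta(y)]$ satisfies
\begin{equation}\label{eq:strict}
|\ell_*(\mu_T)/\epsilon-y|<\varrho,\qquad\ell_i(\mu_t)<0\quad(t\in I_i,\ 0\le i\le M).
\end{equation}
Otherwise, one of these inequalities fails along sequences $\epsilon_k\to0$, $y_k\to y$, $t_k\to t$, which define a variation with $\theta^k=\theta(y_k)$. It is not the first one, since $\ell_*(\mu^k_T)/\epsilon_k\to y$ by \eqref{eq:Z}. If $\ell_i(\mu^k_{t_k})\ge0$, then the quotient in (b) is at least $-\ell_i(\bar\mu_{t_k})/\epsilon_k\ge-\ell_i(\bar\mu_{t_k})$. In the limit, $\bar\ell+Z\ge0$ at a point of $\Lambda_i$, which is impossible.

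\emph{Step 3: better controls.} Fix such an $\epsilon$. Divide $I$ into $k$ equal intervals. On each of them, use $u^1,\dots,u^N$ consecutively for the fractions $\epsilon\theta_1(y),\dots,\epsilon\theta_N(y)$ of its length, and $\bar u$ for the remaining time. This is an ordinary control; let $\alpha^{k,y}$ be its weights.

If $y_k\to y$, then $\alpha^{k,y_k}\to\epsilon\theta(y)$ weakly*. By Lemma~\ref{lem:state} and compactness, there is $k$ such that $\mu[\alpha^{k,y}]$ satisfies \eqref{eq:strict} for all $|y|\le\varrho$. By the same lemma, the map $y\mapsto y-\ell_*(\mu_T[\alpha^{k,y}])/\epsilon$ is continuous. It sends the ball $|y|\le\varrho$ into itself, so it has a fixed point by Brouwer's theorem. The corresponding control satisfies all constraints and has a negative cost. This contradiction proves \eqref{eq:sep}.

\emph{Step 4: multipliers.} Taking $(Z,E)=0$ in \eqref{eq:sep}, we see that $\bar\ell=0$ $\varpi$-a.e. Let $\eta_i$ be the time marginal of $\varpi|_{\Lambda_i}$, let $\varpi_{i,t}$ be the conditional probabilities, and put $q^i_t(x)\doteq\int\phi(x)\d\varpi_{i,t}(\phi)$. Since $\partial_i(t)$ is convex and compact, $q^i_t\in\partial_i(t)$. Thus the first two requirements of Definition~\ref{def:pmp} hold, and its load is admissible. Let $p$ be the costate of this load.

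Given a control $u$, take a variation with $N=1$, $u^1=u$ and $\theta^k=1$. By \eqref{eq:sep}, dominated convergence and Proposition~\ref{prop:var},
\begin{align*}
0\le\int Z^u\d\varpi+\lambda\cdot E^u&=\lim_{k\to\infty}\Big[\sum_i\int\langle z^k_t,q^i_t\rangle\d\eta_i(t)+\Big\langle z^k_T,\lambda\cdot\fd{\ell_*}(\bar\mu_T,\cdot)\Big\rangle\Big]\\
&=-\int_I\Delta H_t(u_t,p_t)\d t .
\end{align*}
Suppose that \eqref{eq:max} fails. Then, for some $A$, the Borel set $\{(t,u):\Delta H_t(u,p_t)>0,\ c(t,u)\le A\}$ projects onto a subset of $I$ of positive measure. By the Jankov--von Neumann theorem, it has a Borel selection over a Borel set of positive measure. Extended by $\bar u$, this selection is a control that violates the last inequality.
\end{proof}

\begin{theorem}[PMP for problem $(P)$: general sources]\label{th:1}
Let $(\bar u,\bar\mu)$ be an optimal process for $(P)$, and let Assumptions~\ref{a1}--\ref{a3} hold. Then $(\bar u,\bar\mu)$ satisfies the PMP with $\partial_i(t)=\big\{\fd{\ell_i}(\bar\mu_t,\cdot)\big\}$.

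In particular, if there are no constraints, the maximum condition \eqref{eq:max} holds for the unique solution, in the sense of \eqref{eq:adj}, of
\[
\partial_tp_t+\nabla p_t\cdot\bar f_t+\int\nabla p_t(y)\cdot F'_t(y,\cdot)\d\bar\mu_t(y)+S'_tp_t=0,\qquad p_T=-\fd{\ell_0}(\bar\mu_T,\cdot).
\]
\end{theorem}

\begin{proof}
We check the hypotheses of Proposition~\ref{prop:rule}. If $I_i=\{T\}$, then $\Lambda_i$ is a point, and (b) follows from \eqref{eq:quot} and \eqref{eq:Z}.

Let $I_i=I$ and $q_t\doteq\fd{\ell_i}(\bar\mu_t,\cdot)$. Then $\Lambda_i$ is the graph of a norm-continuous map, and
\[
|Z_k(s,q_s)-Z_k(t,q_t)|\le C\|q_s-q_t\|_\Lip+C\|q_t-q^r_t\|_\Lip+|Z_k(s,q^r_t)-Z_k(t,q^r_t)| .
\]
Since $\nabla q_t$ is uniformly continuous, $\|q_t-q_t^r\|_\Lip\to0$ as $r\to0$. By \eqref{eq:equi}, the functions $t\mapsto Z_k(t,q_t)$ are equicontinuous. Hence they converge uniformly, and their limit is continuous. This gives (a), and (b) follows because the remainder is uniform in $t$.

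Without constraints, $\eta_0\neq0$, and we normalize it to $\delta_T$.
\end{proof}

\begin{remark}\label{rem:smooth}
Suppose that $\bar f_t\in\mathcal C^1$ for a.a.\ $t$. Then Theorem~\ref{th:1} also holds with every space $\D(\cdot)$ replaced by $\mathcal C^1_b$. In this variant the flat derivatives must be $\mathcal C^1$, but the source is tested only against $\mathcal C^1_b$ functions. Indeed, the flow is now $\mathcal C^1$, so $B_t$ and $\mathcal T$ preserve $\mathcal C^1_b$ by dominated convergence. This replaces the first part of the proof of Lemma~\ref{lem:adj} and gives $p_t\in\mathcal C^1_b$. The other proofs are unchanged.
\end{remark}

We now recover the result of \cite{PS}. There, $U\subset\R^m$ is compact, $\vartheta$ is a compactly supported probability measure, and \eqref{eq:semi} holds. The maps $F$ and $G$ are continuous in $(t,u)$ and locally Lipschitz in $(\mu,x)$, with $|F|\le C(1+\mu(\R^n))$ and $|G|\le C$. Their $x$-derivatives are locally bounded and locally Lipschitz. So are the flat derivatives of $F$, $G$ and $\ell_0$, taken along segments, and the spatial gradients of these flat derivatives. Here ``locally'' refers to measures and points confined to a compact subset of $\R^n$.

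\begin{corollary}\label{cor}
Under these hypotheses, Theorem~\ref{th:1} in the form of Remark~\ref{rem:smooth} applies to the unconstrained problem after a cut-off. It yields both versions of the PMP of \cite{PS}, whose adjoint measures are
\[
\psi_t=\nabla p_t\,\bar\mu_t,\qquad\xi_t=p_t\,\bar\mu_t .
\]
\end{corollary}

\begin{proof}
All trajectories are supported in one ball. Take $\chi\in\mathcal C_c^\infty(\R^n;[0,1])$ equal to $1$ near this ball. Replace $F$, $G$ and $\ell_0$ by $\chi(x)F_t(u,\chi\mu,x)$, $\chi(x)G_t(u,\chi\mu,x)$ and $\ell_0(\chi\mu)$. The new data satisfy Assumption~\ref{a1} and give the same trajectories and costs.

The new flat derivatives depend continuously on $\mu$ in the norm of $\mathcal C^1_b$, and the $x$-derivatives are jointly continuous. By integration along segments, $F$, $G$ and $\ell_0$ are differentiable in the sense of Definition~\ref{def:diff}. Omitting $(t,u)$, we have
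\[
\langle S(\nu)-S(\mu),\phi\rangle=\langle\nu-\mu,G(\mu)\phi\rangle+\langle\nu,[G(\nu)-G(\mu)]\phi\rangle .
\]
By Lemma~\ref{lem:sample}, the last term is $\int\phi(y)\langle\nu-\mu,\fd G(\mu,y,\cdot)\rangle\d\mu(y)+o(\|\nu-\mu\|_K)$. Thus the theorem applies. With $g_t\doteq G_t(\bar u_t,\bar\mu_t)$, and $G'_t$ defined like $F'_t$, we get
\[
B_tp_t=g_tp_t+\mathcal R_t,\qquad\mathcal R_t\doteq\int\big[\nabla p_t(y)\cdot F'_t(y,\cdot)+p_t(y)G'_t(y,\cdot)\big]\d\bar\mu_t(y).
\]

Put $X_t\doteq X_{0,t}$, $Y_t\doteq\exp\int_0^tg_s(X_s)\d s$, $P_t\doteq Y_t\nabla p_t(X_t)$ and $Q_t\doteq p_t(X_t)$. Then $\bar\mu_t=(X_t)_\sharp(Y_t\vartheta)$. Compose \eqref{eq:adj} with $X_t$. This identity and its derivative in $x$ give
\begin{equation}\label{eq:char}
\dot Q=-g\,Q-\mathcal R,\qquad\dot P=-P\,D_x\bar f-QY\nabla g-Y\nabla\mathcal R,
\end{equation}
with the coefficients evaluated at $X_t$. These are the costate characteristics of the Hamiltonian $\int(P\cdot F+QYG)\d\gamma$ of \cite{PS}. Hence $\gamma_t\doteq(X_t,Y_t,P_t,Q_t)_\sharp\vartheta$ solves the Hamiltonian system of that paper, with the required terminal condition.

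The adjoint measures of \cite{PS} are $(X_t)_\sharp(P_t\vartheta)=\nabla p_t\,\bar\mu_t$ and $(X_t)_\sharp(Q_tY_t\vartheta)=p_t\,\bar\mu_t$. So both Hamiltonians of \cite{PS} equal $H_t(u,\bar\mu_t,p_t)$.
\end{proof}

The expanded formulas in the arXiv version of \cite{PS} differ from \eqref{eq:char} in the nonlocal terms, by the order of two spatial arguments in Version~I and by a sign in Version~II. We regard these as misprints, since \eqref{eq:char} is what differentiation of the Hamiltonian gives.

\begin{remark}
For general sources, the measures $\psi$ and $\xi$ cannot express the maximum condition. Take $n=1$, $F=0$, $S=u\delta_0$, $U=[0,1]$ and $\vartheta=\delta_1$. Let $\ell_0(\mu)=\pm\langle\mu,\phi\rangle$, where $\phi\in\mathcal C^1_b$ vanishes near $1$ and $\phi(0)=1$. The control $u\equiv0$ is the best one for the sign $+$ and the worst one for the sign $-$. In both cases $\psi=\xi=0$. The cases are distinguished by $p_t(0)$, a value taken outside the support of the trajectory.
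\end{remark}

\begin{remark}\label{rem:feedback}
Let $V\subset\R^m$ be convex and compact, and let $U$ be the set of all Lipschitz maps $\R^n\to V$. This is a $\sigma$-compact subset of $\mathcal C(\R^n;V)$, and the function $c(t,u)$ may grow with $\Lip(u)$. Suppose that
\[
F_t(u,\mu,x)=\mathsf F_t(u(x),\mu,x),\qquad S_t(u,\mu)=\mathsf G_t(u(\cdot),\mu,\cdot)\,\mu+J_t(\mu),
\]
where $\mathsf F$ and $\mathsf G$ are bounded and continuous in $(v,x)\in V\times\R^n$. Then \eqref{eq:max} implies that
\[
\bar u_t(x)\in\operatorname*{arg\,max}_{v\in V}\big\{\nabla p_t(x)\cdot\mathsf F_t(v,\bar\mu_t,x)+p_t(x)\,\mathsf G_t(v,\bar\mu_t,x)\big\}\quad\text{for }\bar\mu_t\text{-a.e. }x .
\]
Indeed, a Borel pointwise maximizer is a $\bar\mu_t$-a.e.\ limit of Lipschitz maps. Their projections onto $V$ belong to $U$, and we pass to the limit in \eqref{eq:max}.
\end{remark}

\section{Kinetic Models with Lipschitz Data}

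We call \eqref{eq:state} a \emph{kinetic model} if $S_t(u,\mu)=G_t(u,\mu,\cdot)\,\mu+J_t(u,\mu)$ and
\begin{gather*}
F_t(u,\mu,x)=\sum_d\int a^d(x,\cdot)\d\mu^{\otimes d},\qquad G_t(u,\mu,x)=\sum_d\int g^d(x,\cdot)\d\mu^{\otimes d},\\
\langle J_t(u,\mu),\phi\rangle=\sum_d\int_\Omega\int b^d_\omega\;\phi\circ\Phi^d_\omega\d\mu^{\otimes d}\d\mathbb P(\omega).
\end{gather*}
The sums run over finitely many integers $d\ge0$, and $(\Omega,\mathbb P)$ is a standard Borel probability space. The kernels depend on $(t,u)$ and are jointly Borel. We require that:
\begin{itemize}
\item $b^d_\omega\ge0$, and the norms $\|a^d\|_\Lip$, $\|g^d\|_\Lip$, $\|b^d_\omega\|_\Lip$ do not exceed $c(t,u)$;
\item the maps $\Phi^d_\omega\colon(\R^n)^d\to\R^n$ have a common Lipschitz constant;
\item the last inequality of Assumption~\ref{a1} holds.
\end{itemize}
Thus a group of $d$ particles produces, at the rate $b^d_\omega$, a new particle at the point $\Phi^d_\omega$. The case $d=0$ describes immigration. The case $d=1$ covers birth, mutation, jumps and fragmentation, and $d=2$ covers coagulation and binary collisions with bounded rates.

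\begin{lemma}\label{lem:poly}
Let $\mu\in\X$ and $y\in\R^n$. Let $W$ be a bounded Lipschitz function on $(\R^n)^{d+1}$ that is differentiable at $(y,\bm x)$ for $\mu^{\otimes d}$-a.e.\ $\bm x$. Then $Q(\nu,x)\doteq\int W(x,\cdot)\d\nu^{\otimes d}$ is differentiable at $(\mu,y)$.
\end{lemma}

\begin{proof}
Let $\epsilon\doteq|x-y|+\|\nu-\mu\|_K\in(0,1]$, fix $A\ge1$, and take $\pi$ from \eqref{eq:plan}. Introduce the increments
\[
\nu^0\doteq\delta_x-\delta_y,\qquad\nu'\doteq\pi^2-\pi^1,\qquad\nu''\doteq\nu-\mu-\nu' .
\]
Each of them has $K$-norm at most $3\epsilon$ and bounded total variation, and $\|\nu''\|_{TV}\le2\epsilon+4/A$. Expand
\[
Q(\nu,x)=\big\langle(\delta_y+\nu^0)\otimes(\mu+\nu'+\nu'')^{\otimes d},W\big\rangle .
\]

The terms with exactly one increment give the linear part, up to $o(|x-y|)$. The resulting flat derivative is a sum of partial integrals of $W(y,\cdot)$. It belongs to $\D(\mu)$ by Fubini's theorem.

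Consider a term with at least two increments. If one of them is $\nu''$, we estimate another increment in the $K$-norm and all remaining factors in total variation. This gives the bound $C\epsilon(\epsilon+1/A)$.

If $\nu''$ does not occur, we write each $\nu'$ by means of $\pi$. The term becomes an integral of a mixed finite difference of $W$ of order at least two, with steps not exceeding $A\epsilon$. Its base point is $(y,\bm x)$, where the distribution of $\bm x$ is dominated by $\mu^{\otimes d}$. Such a difference vanishes on affine functions. So it is $o(\epsilon)$ at the points of differentiability, uniformly in the steps, and it is bounded by $CA\epsilon$ everywhere. By dominated convergence, the term is $o(\epsilon)$.

It remains to divide by $\epsilon$, and to let $\epsilon\to0$ and then $A\to\infty$.
\end{proof}

\begin{lemma}\label{lem:kin}
A kinetic model satisfies Assumption~\ref{a1}. It satisfies Assumption~\ref{a2} if, for a.a.\ $t$ and $\omega$, the kernels taken at $\bar u_t$ are differentiable almost everywhere with respect to the corresponding tensor powers of $\bar\mu_t$. In particular, this holds if the kernels are $\mathcal C^1$, or if $\bar\mu_t\ll\mathfrak L^n$ for a.a.\ $t$.
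\end{lemma}

\begin{proof}
The function $\langle S_t(u,\mu),\phi\rangle$ is a finite sum of terms $\langle\mu^{\otimes d},W\rangle$, where
\begin{equation}\label{eq:W}
W(x,\bm x)=\phi(x)\,g^{d-1}(x,\bm x)\qquad\text{or}\qquad W=\int_\Omega b^d_\omega\;\phi\circ\Phi^d_\omega\d\mathbb P(\omega).
\end{equation}
In both cases, $\|W\|_\Lip\le Cc(t,u)\|\phi\|_\Lip$. We have the telescoping identity
\begin{equation}\label{eq:tele}
\langle\nu^{\otimes d}-\mu^{\otimes d},W\rangle=\langle\nu-\mu,\widetilde W\rangle,\qquad\widetilde W(x)\doteq\sum_{i=1}^d\big\langle\nu^{\otimes(i-1)}\otimes\delta_x\otimes\mu^{\otimes(d-i)},W\big\rangle .
\end{equation}
It gives the Lipschitz bound for $S$ and, in the same way, for $F$. The lower bound on $S$ holds because $J\ge0$.

The first part of Assumption~\ref{a2} follows from Lemma~\ref{lem:poly} and Fubini's theorem. For the second part, let $\phi\in\D(m_t)$, and let $\mathcal N$ be the set where $\phi$ is not differentiable. Since $J_t(\bar u_t,\bar\mu_t)=\bar\sigma_t-G_t(\bar u_t,\bar\mu_t)\bar\mu_t\ll m_t$, this measure vanishes on $\mathcal N$. So, for $\mathbb P\otimes\bar\mu_t^{\otimes d}$-a.e.\ $(\omega,\bm x)$, either $\Phi^d_\omega(\bm x)\notin\mathcal N$ or $b^d_\omega(\bm x)=0$.

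In both cases, the product $b^d_\omega\;\phi\circ\Phi^d_\omega$ is differentiable at $\bm x$ whenever the kernels are. Thus the functions \eqref{eq:W} are differentiable $\bar\mu_t^{\otimes d}$-a.e., and Lemma~\ref{lem:poly} applies.
\end{proof}

Nonsmooth costs require the limit \eqref{eq:Z} to be uniform in the test function.

\begin{lemma}\label{lem:unif}
In a kinetic model, let $\bar\mu_t\ll\mathfrak L^n$ for all $t$. Let $\mathbb B$ be a closed ball of $\BL$ centred at $0$, with the weak* topology. Then, for every variation, $Z_k\to Z$ uniformly on $I\times\mathbb B$, and $Z$ is continuous there.
\end{lemma}

\begin{proof}
Here $\D(\bar\mu_t)=\BL$, so \eqref{eq:Z} holds on all of $I\times\BL$. Call a sequence in $\BL$ \emph{null} if it is bounded and tends to zero pointwise. Put
\[
\Theta(t)\doteq\sup\Big\{\limsup_{k\to\infty}\,\sup_{s\le t}|Z_k(s,\phi_k)|\ :\ (\phi_k)\text{ is null},\ \|\phi_k\|_\Lip\le1\Big\}.
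\]
This function is bounded and nondecreasing. We prove that it vanishes.

Take such a sequence $(\phi_k)$ and times $s_k\le t$. Let $X^k$ be the flow of $f^k$. Put $\zeta^k_\tau\doteq\phi_k\circ X^k_{\tau,s_k}$ for $\tau\le s_k$, and $\zeta^k_\tau\doteq0$ for $\tau>s_k$. For each $\tau$, the sequence $(\zeta^k_\tau)$ is null, with norms at most $C$. Apply Lemma~\ref{lem:dual} with $\mu=\mu^k$ and $\tilde\mu=\bar\mu$. Since $\bar\mu_\tau\ll\mathfrak L^n$, we may let $r\to0$, which gives
\[
Z_k(s_k,\phi_k)=\int_0^t\Big[\langle\bar\mu_\tau,\nabla\zeta^k_\tau\cdot v^k_\tau\rangle+\langle w^k_\tau,\zeta^k_\tau\rangle\Big]\d\tau .
\]
The integrand is bounded by $Cc_\tau$. Fix $\tau$ at which Assumption~\ref{a2} holds.

By \eqref{eq:v} with $x=y$, and by \eqref{eq:Z}, the bounded sequence $v^k_\tau$ converges $\bar\mu_\tau$-a.e. So the densities of $v^k_\tau\bar\mu_\tau$ converge in $L^1(\R^n)$. On the other hand, $\nabla\zeta^k_\tau\to0$ weakly* in $L^\infty(\R^n)$. Therefore the first term tends to zero.

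The second term equals
\[
\frac1{\epsilon_k}\big\langle S_\tau(\bar u_\tau,\mu^k_\tau)-\bar\sigma_\tau,\zeta^k_\tau\big\rangle+\sum_j\theta^k_j\big\langle S_\tau(u^j_\tau,\mu^k_\tau)-S_\tau(\bar u_\tau,\mu^k_\tau),\zeta^k_\tau\big\rangle .
\]
The sum tends to zero, because the measures in it converge in the $K$-norm. By \eqref{eq:tele}, the remaining part is $Z_k(\tau,\tilde\zeta^k)$ for a function with $\|\tilde\zeta^k\|_\Lip\le Cc_\tau$. The sequence $(\tilde\zeta^k)$ is null: the functions \eqref{eq:W} built from $\zeta^k_\tau$ tend to zero locally uniformly, and the measures $\mu^k_\tau$ are tight. Hence $\limsup_k|\langle w^k_\tau,\zeta^k_\tau\rangle|\le Cc_\tau\Theta(\tau)$.

Fatou's lemma gives $\Theta(t)\le C\int_0^tc_\tau\Theta(\tau)\d\tau$, and so $\Theta\equiv0$.

Each $Z_k$ is continuous on the compact set $I\times\mathbb B$. Together with $\Theta(T)=0$, this shows that $\sup_{k,t}|Z_k(t,\phi)|\to0$ as $\phi\to0$ weakly* within any ball. Now
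\[
|Z_k(t,\phi)-Z_k(s,\tilde\phi)|\le|Z_k(s,\phi-\tilde\phi)|+2\sup_\tau|Z_k(\tau,\phi-\phi^r)|+|Z_k(t,\phi^r)-Z_k(s,\phi^r)| .
\]
By \eqref{eq:equi}, the functions $Z_k$ are equicontinuous on $I\times\mathbb B$. Their pointwise convergence is therefore uniform, with a continuous limit.
\end{proof}

For a locally Lipschitz function $\ell$ on $\mathcal M$, let $\partial\ell(\mu)\subset\BL$ be its Clarke subdifferential, computed in the completion of $\mathcal M$. We recall its properties from \cite[Sections~2.1 and~2.3]{Clarke}. The sets $\partial\ell(\mu)$ are nonempty, convex, weak* compact and locally uniformly bounded. If $\nu_k\to\mu$ and $\phi_k\in\partial\ell(\nu_k)$, then every weak* cluster point of $(\phi_k)$ lies in $\partial\ell(\mu)$. Finally, by Lebourg's theorem, $\ell(\nu)-\ell(\mu)=\langle\nu-\mu,\phi\rangle$ for a subgradient $\phi$ at some point of the segment $[\mu,\nu]$.

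\begin{theorem}[PMP for problem $(P)$: Lipschitz kinetic models]\label{th:2}
Let \eqref{eq:state} be a kinetic model, and let $(\bar u,\bar\mu)$ be an optimal process for $(P)$ with $\bar\mu_t\ll\mathfrak L^n$ for all $t\in I$. Let $\ell_0,\dots,\ell_M$ be restrictions of locally Lipschitz functions on $\mathcal M$. Let $\ell_*$ be continuous, and differentiable at $\bar\mu_T$. Then $(\bar u,\bar\mu)$ satisfies the PMP with $\partial_i(t)=\partial\ell_i(\bar\mu_t)$.
\end{theorem}

\begin{proof}
Assumptions~\ref{a1} and~\ref{a2} hold by Lemma~\ref{lem:kin}. The sets $\Lambda_i$ of Proposition~\ref{prop:rule} are bounded and compact by the properties just listed, and (a) follows from Lemma~\ref{lem:unif}.

By Lebourg's theorem, the quotient in (b) equals $Z_k(t_k,\phi_k)$, where $\phi_k\in\partial\ell_i(\nu_k)$ and $\nu_k\to\bar\mu_t$. Along a subsequence, $\phi_k\to\phi\in\partial\ell_i(\bar\mu_t)$ weakly*. Then $Z_k(t_k,\phi_k)\to Z(t,\phi)$ by Lemma~\ref{lem:unif}.
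\end{proof}

\begin{remark}\label{rem:ac}
Suppose that $\vartheta\ll\mathfrak L^n$ and that $J_t(u,\cdot)$ preserves absolute continuity. Then all trajectories consist of absolutely continuous measures. Indeed, let $y(t)$ be the supremum over $s\le t$ of the mass of the singular part of $\mu_s$. Splitting $\mu_s$ into its two parts, we get $(\sigma_s+\kappa_s\mu_s)(\mathcal N)\le Cc_sy(s)$ for every Lebesgue null set $\mathcal N$. The flow preserves such sets, so \eqref{eq:duhamel} gives $y(t)\le C\int_0^tc_sy(s)\d s$. Hence $y\equiv0$.
\end{remark}

\begin{example}\label{ex:coag}
Consider \eqref{eq:coag} with $\vartheta\ll\mathfrak L^1$ and the cost $\ell_0(\mu)=\|\mu-\nu\|_K$, where $\nu\in\X$ is a target. Since the speed is bounded away from zero, the map $s\mapsto X_{s,t}(x_*)$ is bi-Lipschitz. Thus the injection contributes an absolutely continuous measure to \eqref{eq:duhamel}. Coagulation preserves absolute continuity, so the argument of Remark~\ref{rem:ac} shows that Theorem~\ref{th:2} applies to every optimal process.

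The costate solves
\[
\partial_tp_t(x)+\bar u^1_t\,a(x)\,\partial_xp_t(x)+\int b(x,y)\big[p_t(x+y)-p_t(x)-p_t(y)\big]\d\bar\mu_t(y)=0 .
\]
Its terminal value is an optimal potential for the distance to the target:
\[
\|p_T\|_\Lip\le1,\qquad\langle\nu-\bar\mu_T,p_T\rangle=\|\nu-\bar\mu_T\|_K .
\]
The controls $\bar u^1$ and $\bar u^2$ have the switching functions $\int a\,\partial_xp_t\d\bar\mu_t$ and $p_t(x_*)$, respectively. For a.a.\ $t$, each control is maximal where its switching function is positive, and minimal where it is negative.
\end{example}

\begin{example}\label{ex:sharp}
The PMP can fail if the optimal measure charges a kink of the costate. Let $n=T=1$, $U=[-1,1]$, $\vartheta=\delta_5$, $S=\delta_0$ and $F_t(u,x)=u\,a_t(x)$. Here $a$ is smooth and compactly supported in $x$, with $a_t=1$ on $[-1,1]$ and $a_t=t^2/2$ on $[4,6]$. Let $\ell_0(\mu)=\langle\mu,\phi\rangle$, where $\phi(x)=\min\{|x|,7\}$.

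A particle born at the time $s$ arrives at $y(s)\doteq\int_s^1u_t\d t$. The initial particle arrives at $5+\frac12\int_0^1t^2u_t\d t=5+\int_0^1s\,y(s)\d s$. Therefore
\[
\ell_0(\mu_1)=5+\int_0^1\big(|y(s)|+s\,y(s)\big)\d s,
\]
and $\bar u\equiv0$ is the unique optimal control. We have $\bar\mu_t=\delta_5+t\delta_0$, $\bar f=0$ and $B=0$. Since $\partial\ell_0\equiv\{\phi\}$, the only candidate for the costate is $p_t\equiv-\phi$.

Assign any fixed slope $\zeta\in\R$ to this function at the origin. The Hamiltonian becomes $(\zeta t-t^2/2)\,u$, and $u=0$ maximizes it for at most one $t>0$. Thus one can omit neither the absolute continuity in Theorem~\ref{th:2}, nor the requirement in Theorem~\ref{th:1} that the flat derivative of the cost belong to $\D(\bar\mu_T)$.
\end{example}

\section{Conclusion}

The maximum principle for nonlocal balance laws does not need a semi-linear source. Under Assumptions~\ref{a1}--\ref{a3}, it holds with one scalar costate, whose gradient multiplies the velocity and whose values multiply the source. For kinetic models with absolutely continuous optimal measures, Lipschitz kernels, costs and inequality constraints suffice.

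Two restrictions remain. First, velocities and rates are bounded in the spatial variables, which excludes unbounded coagulation and collision kernels. Second, nonsmooth costs are treated only along absolutely continuous measures. For these reasons, our results do not contain the conservative theorem of \cite{UT}. Example~\ref{ex:sharp} suggests that a nonsmooth principle for singular measures with sources needs a costate that distinguishes particles by their history as well as their position.

\end{document}
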